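\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}

\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{defn}[lem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sh}{\operatorname{sh}}

\title{Vector-valued Learning with Similarity Functions\\ and the Price of Indefiniteness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study supervised learning when labels are vectors in a normed space and inputs are compared through a similarity function that need not be positive semi-definite (PSD). For real labels, Kar and Jain showed that a ``good'' similarity function gives polynomial sample complexity whether or not it is PSD, and they proposed their model for supervised learning at large. We find the threshold at which this principle breaks down. Suppose that the label space has type $p>1$ and cotype $q$, and that we wish to learn the conditional mean of the label. Good PSD kernels always give polynomial sample complexity. If $1/p-1/q<1/2$, then so do all good similarity functions. If $1/p-1/q>1/2$, we construct a uniformly convex label space in which every learner needs $\exp(\Omega(1/\epsilon^2))$ labels to reach error $\epsilon$, even with a perfectly good similarity function. An exponential number of labels always suffices, and we determine the worst-case power of $1/\epsilon$ in the exponent. The construction also answers a long-standing question on Banach spaces. Our space has $N$-dimensional subspaces at distance $\Omega(\sqrt{N/\log N})$ from Euclidean space. Hence neither nontrivial type nor uniform convexity forces a polynomial improvement on John's bound $\sqrt N$.
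\end{abstract}

\section{Introduction}
The aim of this paper is to find out when a kernel has to be PSD in order to be useful. Many similarity measures met in practice are indefinite. A line of work begun by Balcan and Blum \cite{BB,Srebro,BBS} argues that this should not matter, provided that the similarity function is ``good'' for the task, in the sense that the target is a bounded weighted average of similarity values.

Kar and Jain \cite{KJ} took this argument beyond classification. They gave one goodness criterion for supervised learning in general. For regression, ordinal regression and ranking, they proved that goodness implies \emph{utility}, that is, learnability from polynomially many samples. However, each of these proofs comes down to learning a single real-valued function. This leaves open what happens when the label is a distribution, a curve, or the vector of losses of a large set of decisions.

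In this work we let the labels lie in a Banach space and ask for their conditional mean. Some assumption on the space is needed, since even a mean can be estimated at a uniform rate only if the space has nontrivial type. We show that for PSD kernels this minimal assumption is enough. For indefinite similarity functions it is not. The table gives the worst-case number of labels for error $\epsilon$, over spaces of type $p>1$ and cotype $q<\infty$.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & $1/p-1/q<1/2$ & $1/p-1/q>1/2$\\ \hline
Good PSD kernel & $(1/\epsilon)^{O(1)}$ & $(1/\epsilon)^{O(1)}$\\ \hline
Good similarity function & $(1/\epsilon)^{O(1)}$ & $\exp\big((1/\epsilon)^{\Theta(1)}\big)$\\ \hline
\end{tabular}
\end{center}

The three polynomial entries are achieved by one algorithm, least squares on landmarks. The exponential lower bound holds for every learner, even one that knows the similarity function and the input distribution. Thus Mercer's condition can be worth an exponential number of labels.

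Our analysis leads to a classical quantity: the largest distance $D_N$ of an $N$-dimensional subspace from Euclidean space. John's theorem gives $D_N\le\sqrt N$, and we show that landmarking has a polynomial rate as soon as $D_N=O(N^\beta)$ for some $\beta<1/2$. Milman and Wolfson \cite{MW} proved in 1978 that nontrivial type implies $D_N=o(\sqrt N)$. Whether it implies such a power saving is a well-known question (see \cite[\S27]{TJ} and \cite{LS}), which to our knowledge has remained open. We answer it in the negative, even for uniformly convex spaces.

The main technical step is a factorization theorem. Any matrix whose $s\times s$ submatrices all have spectral norm at most $\sqrt s$ can be realized by bounded vectors and functionals in a uniformly convex space. This covers $N\times N$ random sign matrices scaled by about $1/\sqrt{\log N}$, and incidence matrices of points and lines scaled by a constant. We use the former as the similarity function. We use the latter to make each label one share of a secret that determines the target.

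{\bf Related Work}: Three bodies of work bear on our results. a) Indefinite kernels have been handled by modifying their spectrum \cite{Chen}, by working in Kre\u{\i}n spaces \cite{OG}, and through goodness criteria \cite{BB,BBS,KJ}. We follow the last approach and use its landmarking technique. b) Vector-valued kernel regression is well understood for PSD kernels and labels in a Hilbert space \cite{CD,Meunier}. It is the basis of structured prediction for losses that factor through a Hilbert space \cite{CRR}. Our least squares estimator has the same form, but we drop both Hilbertian assumptions. Banach space geometry has also been used to study online learning \cite{SST} and margins \cite{ALMW}. c) In Banach space theory, a power saving in $D_N$ was known when $1/p-1/q<1/2$ \cite{KRT}, and for spaces obtained by interpolation with a Hilbert space \cite{P79,P10}. Our counterexample shows that the constant $1/2$ in the first condition cannot be raised. It is a twisted sum in the sense of \cite{ELP,Kalton,KP}. We use the general theory of these sums as it stands. The map that does the twisting is new.

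\section{Problem formulation and Preliminaries}
Let $\Y$ be a real separable Banach space. A \emph{task} is a distribution $\D$ over pairs $(x,y)\in\X\times\Y$ with $\norm y\le1$. Its \emph{target} is $f^*(x)=\E[y\mid x]$, and the \emph{error} of a predictor $\hat f$ is $\E_x\|\hat f(x)-f^*(x)\|$. A \emph{similarity function} is a symmetric measurable map $K:\X\times\X\to[-1,1]$. We assume $B\ge1$ throughout.

\begin{defn}[Good similarity function]
A similarity function $K$ is $(\epsilon_0,B)$-good for a task if there is a measurable $w:\X\to\Y$ with $\norm{w(x')}\le B$ for all $x'$ such that
\[
\E_{x\sim\D}\norm{f^*(x)-\E_{x'\sim\D}[K(x,x')w(x')]}\le\epsilon_0 .
\]
\end{defn}

For noiseless real labels this is \cite[Definition 2]{KJ} with the absolute loss. Allowing noisy vector labels brings in general decision problems. Suppose that each decision is a functional $g$ on $\Y$ of norm at most one, and that its loss on label $y$ is $g(y)$. Then the decision that minimizes $g(\hat f(x))$ has excess risk at most twice the error of $\hat f$. Ranking under NDCG has this form after scaling, as do the structured prediction problems of \cite{CRR}.

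\subsection{Utility}
\begin{defn}[Utility]
A class of similarity functions is \emph{useful} for $\Y$ if there is a learner with the following property. Given $B$, $\epsilon\in(0,1)$, and any $K$ in the class that is $(0,B)$-good for the task, it draws $\mathrm{poly}(B/\epsilon)$ labeled and unlabeled samples, accesses the inputs only through $K$, and returns a predictor of expected error at most $\epsilon$. The polynomial may depend on $\Y$.
\end{defn}

We ask for success only when $\epsilon_0=0$, which makes lower bounds stronger. Our upper bounds display their dependence on $\epsilon_0$. The polynomial ones use Algorithm~\ref{alg}, which is ridge regression in the landmarked space.

\begin{algorithm}[t]
\caption{Least squares on landmarks}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A similarity function $K$, labeled points $(x_1,y_1),\dots,(x_n,y_n)$, parameters $d$ and $\lambda\in(0,1]$
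\ENSURE A predictor $\hat f:\X\to\Y$
\STATE Draw $d$ fresh unlabeled points $x'_1,\dots,x'_d$
\STATE $\Psi(x)=d^{-1/2}\big(K(x,x'_1),\dots,K(x,x'_d)\big)$ and $\hat\Sigma=\frac1n\sum_i\Psi(x_i)\Psi(x_i)^\top$
\RETURN $\hat f(x)=\frac1n\sum_i c_i(x)\,y_i$, where $c_i(x)=\Psi(x_i)^\top(\hat\Sigma+\lambda I)^{-1}\Psi(x)$
\end{algorithmic}
\end{algorithm}

\subsection{Geometry of the label space}
\begin{defn}[Type and cotype]
Let $\sigma_i$ be independent uniform signs and let $1<p\le2\le q<\infty$. The space $\Y$ has \emph{type} $p$ with constant $T\ge1$ if $\E\norm{\sum_i\sigma_iv_i}\le T(\sum_i\norm{v_i}^p)^{1/p}$ for all finite sequences $(v_i)$ in $\Y$. It has \emph{cotype} $q$ if $(\sum_i\norm{v_i}^q)^{1/q}\le T'\,\E\norm{\sum_i\sigma_iv_i}$ for some constant $T'$ and all such sequences. It has \emph{nontrivial type} if it has type $p$ for some $p>1$.
\end{defn}

We write $\theta=1-1/p$. Let $D_k=D_k(\Y)$ be the least $D$ such that every subspace of dimension at most $k$ carries a Euclidean norm $|\cdot|$ with $\norm v\le|v|\le D\norm v$. For a space of type $p$ and cotype $q$, it is known \cite{KRT,TJ} that
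\begin{equation}\label{eq:krt}
D_k=O\big(k^{1/p-1/q}\big).
\end{equation}

\section{Utility guarantees and their limits}
We first give the upper bounds. We then describe the hard label space and its consequences for learning and for geometry. All proofs are in the supplementary material.

\subsection{Learning with PSD and indefinite similarities}
For a space of type $p$ with constant $T$, put
\[
\Delta=\frac2\lambda\left(\epsilon_0+2TBd^{-\theta}+Tn^{-\theta}\right).
\]

\begin{thm}\label{thm:psd}
If $\Y$ has type $p$ and $K$ is PSD and $(\epsilon_0,B)$-good, then Algorithm~\ref{alg} has expected error at most
$\Delta+B\big(\sqrt\lambda+\sqrt{d/n}\big)^{1/2}$.
Moreover, PSD kernels are useful for a space if and only if it has nontrivial type.
\end{thm}

The proof uses Mercer's condition to show that the part of $K$ discarded by regularization has small entries on average. For an indefinite $K$, this part is small only as an operator on real-valued functions. Its effect on vector-valued functions depends on the label space.

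\begin{thm}\label{thm:indef}
If $\Y$ has type $p$ and $K$ is any $(\epsilon_0,B)$-good similarity function, then for every integer $k\ge1$, Algorithm~\ref{alg} has expected error at most
\[
\Delta+2TBk^{-\theta}+BD_k\left(1/k+\sqrt\lambda+1/\sqrt n\right)^{1/2}.
\]
Consequently, the class of all similarity functions is useful for $\Y$ if $D_k=O(k^\beta)$ for some $\beta<1/2$. This holds whenever $\Y$ has cotype $q$ with $1/p-1/q<1/2$.
\end{thm}

This covers the spaces $L_s$ and the Schatten classes $S_s$ for $1<s<\infty$, with no dependence on dimension. Under the type assumption alone, a histogram in the landmarked space gives an exponential bound.

\begin{thm}\label{thm:exp}
Let $\Y$ have type $p$ and let $K$ be any $(\epsilon_0,B)$-good similarity function. Expected error $2\epsilon_0+\epsilon$ can be achieved with $d=\lceil(6TB/\epsilon)^{p/(p-1)}\rceil$ landmarks and $n=d\,2^{d+1}$ labels.
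\end{thm}

\subsection{A hard label space}
For the rest of this section, fix $1<p<2<q<\infty$ and $\kappa\ge2$ such that
\begin{equation}\label{eq:cond}
\frac1p-\frac1q>\frac1r,\qquad\text{where }\ \frac1r=1-\frac1\kappa .
\end{equation}
The main case is $\kappa=r=2$, which is available whenever $1/p-1/q>1/2$.

\begin{defn}[Spread matrix]
A real matrix $A=(A_{ji})_{j\in J,i\in I}$ with countable index sets is \emph{spread} if, for every $s\ge1$, each submatrix with at most $s$ rows and at most $s$ columns has $\ell_r\to\ell_r$ operator norm at most $s^{1/r}$.
\end{defn}

\begin{thm}[Factorization]\label{thm:factor}
For every spread matrix $A$ there are a separable uniformly convex space $\Y$ of type $p$ and cotype $q$, a constant $C\ge1$, vectors $v_i,u_j\in\Y$ and functionals $g_j\in\Y^*$ such that:
\begin{enumerate}
\item[(a)] $\norm{v_i}\le1$, $\norm{g_j}\le C$ and $g_j(v_i)=A_{ji}$ for all $i\in I$ and $j\in J$.
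\item[(b)] Suppose that $a\in\R^I$ has exactly $s$ nonzero entries, each equal to $\pm1/s$, and that $\norm{Aa-\mu e_j}_\infty\le s^{-1/\kappa}$ for some $\mu\in\R$ and $j\in J$. Then $\norm{\sum_ia_iv_i-\mu u_j}\le6s^{-\theta}$.
\end{enumerate}
\end{thm}

The idea is that a spread matrix maps a sparse vector to one with few large coordinates. Keeping only these coordinates is a nonlinear operation. However, when it is done separately at each scale of sparsity, its failure to be additive is bounded independently of the dimension. We can then put these coordinates into the norm without losing uniform convexity.

We apply Theorem~\ref{thm:factor} once, to a block diagonal matrix given in Appendix~\ref{app:matrix}. Call the resulting space $\Y_*$. It depends only on $p$, $q$ and $\kappa$. It is uniformly convex and has type $p$ and cotype $q$.

\subsection{Exponential lower bounds}
The following is our main result on learning.

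\begin{thm}\label{thm:lower}
There are constants $c,\epsilon_*>0$ such that for all $B\ge1$ and $0<\epsilon\le\epsilon_*$ the following holds. There are a finite domain $\X$, a similarity function $K$, and a finite family of tasks with labels in $\Y_*$ such that:
\begin{enumerate}
\item[(a)] In every task the input is uniform on $\X$, and $K$ is $(0,B)$-good.
\item[(b)] Every learner that uses at most $\exp\big(c(B/\epsilon)^\kappa\big)$ labeled samples has expected error at least $2\epsilon$ on some task in the family.
\end{enumerate}
The learner may be randomized and may know $\X$, $K$ and the family. In particular, PSD kernels are useful for $\Y_*$, but the class of all similarity functions is not.
\end{thm}

The proof gives the same lower bound for the excess risk in a decision problem with finitely many decisions and losses in $[-1,1]$.

Theorems~\ref{thm:indef} and~\ref{thm:lower} place the threshold at $1/p-1/q=1/2$. Moreover, for $1<p<2$, every $\kappa\in[2,p/(p-1))$ satisfies \eqref{eq:cond} when $q$ is large. Hence the power $p/(p-1)$ in Theorem~\ref{thm:exp} cannot be lowered.

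The standard estimators fail even without noise. Kernel regression, ridge regression with a modified spectrum, and Algorithm~\ref{alg} all predict a linear combination of the training labels.

\begin{thm}\label{thm:span}
In the setting of Theorem~\ref{thm:lower} there is a task with $y=f^*(x)$ for which $K$ is $(0,B)$-good and the following holds. Every predictor whose values lie in the linear span of at most $\exp\big(c(B/\epsilon)^\kappa\big)$ training labels has error at least $2\epsilon$.
\end{thm}

\subsection{Distance to Euclidean space}
By Theorems~\ref{thm:indef} and~\ref{thm:lower}, the space $\Y_*$ cannot satisfy $D_N=O(N^\beta)$ for any $\beta<1/2$. A direct argument gives more.

Following Pisier \cite{P10}, consider square matrices that are contractions on $\ell_1$ and $\ell_\infty$ and have spectral norm at most $\delta$. A space $\Y$ is \emph{uniformly curved} if the norms of these matrices on $\ell_2(\Y)$ tend to zero uniformly as $\delta\to0$.

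\begin{thm}\label{thm:dist}
There is $c>0$ such that the uniformly convex space $\Y_*$ satisfies
\[
D_N(\Y_*)\ge c\,\frac{\sqrt N}{(\log N)^{1/\kappa}}\qquad\text{for all }N\ge2 .
\]
Moreover, $\Y_*$ is not uniformly curved.
\end{thm}

Any $\kappa\ge2$ is allowed for suitable $p$ and $q$. Thus uniform convexity does not improve John's bound even by a fixed power of $\log N$.

On a complex interpolation space $[X,H]_\vartheta$ with $H$ a Hilbert space and $\vartheta>0$, the above norms are at most $\delta^\vartheta$, and this bound passes to subspaces and quotients \cite{P10}. Hence $\Y_*$ is not isomorphic to a subspace of a quotient of such a space. This answers in the negative the question of whether all uniformly convex spaces arise in that way (see \cite{P79,P10}).

\section{Conclusion}
We asked whether a good similarity function is as useful as a good PSD kernel when the labels are general vectors. Up to polynomial factors it is, provided that $1/p-1/q<1/2$. Beyond this threshold, indefiniteness can cost exponentially many labels, whatever the algorithm and the amount of unlabeled data. The obstruction is a uniformly convex space that is almost as far from Euclidean as John's theorem permits.

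We have not settled the boundary case $1/p-1/q=1/2$. Our threshold concerns the worst space of a given type and cotype, and a criterion for each individual space would be of interest. The tasks in Theorem~\ref{thm:lower} use label noise and a very large dimension, and we do not know how small this dimension can be made.

\appendix
\begin{center}{\LARGE\bf Supplementary Material}\end{center}

Lemmas that are known carry a reference in their heading. We write $[N]=\{1,\dots,N\}$, $\norm a_0$ for the number of nonzero entries of $a$, and $c_{00}(I)$ for the finitely supported vectors in $\R^I$.

\section{Supplementary lemmas}
We need three standard results. The first controls averages of random vectors, the second turns an almost additive map into a Banach space, and the third supplies our sign matrices.

\begin{lem}[Sampling {\cite[Chapter 9]{LT}}]\label{lem:sample}
Let $\Y$ have type $p$ with constant $T$. If $\xi_1,\dots,\xi_k$ are independent random vectors in $\Y$ with $\E\norm{\xi_i}^2\le m^2$, then $\E\norm{\frac1k\sum_i(\xi_i-\E\xi_i)}\le2Tmk^{-\theta}$.
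\end{lem}
\begin{proof}
By symmetrization, the left side is at most $\frac2k\E\norm{\sum_i\sigma_i\xi_i}\le\frac{2T}k\E(\sum_i\norm{\xi_i}^p)^{1/p}$. By Jensen's inequality this is at most $\frac{2T}k(km^p)^{1/p}$.
\end{proof}

\begin{lem}[Twisted sums \cite{ELP,Kalton,KP}]\label{lem:twist}
Let $1<p_1\le2\le q_1<\infty$ and let $I,J$ be countable. Suppose that $F:c_{00}(I)\to\ell_{q_1}(J)$ satisfies $F(\mu a)=\mu F(a)$ for all real $\mu$ and, for some constant $C_0$,
\[
\norm{F(a+a')-F(a)-F(a')}_{q_1}\le C_0\big(\norm a_{p_1}+\norm{a'}_{p_1}\big).
\]
Then $\norm{(a,u)}_F=\norm a_{p_1}+\norm{u-F(a)}_{q_1}$ is equivalent to a norm on $c_{00}(I)\times\ell_{q_1}(J)$. The completion has an equivalent uniformly convex norm, type $p$ for every $1<p<p_1$, and cotype $q$ for every $q>q_1$.
\end{lem}
\begin{proof}
We indicate where each part is proved. The completion $Z$ is a quasi-Banach space with subspace $\ell_{q_1}(J)$ and corresponding quotient $\ell_{p_1}(I)$ \cite{KP}. Both have nontrivial type, so $Z$ is isomorphic to a Banach space \cite{Kalton}.

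By \cite{ELP}, if a subspace and the corresponding quotient are superreflexive, then so is the whole space. If both have type $s$, then the whole space has every type below $s$. Superreflexive spaces have equivalent uniformly convex norms \cite{Enflo}. This gives the claims on convexity and type.

Let $s'$ denote the exponent conjugate to $s$. The dual $Z^*$ has subspace $\ell_{p_1'}(I)$ with quotient $\ell_{q_1'}(J)$, and both have type $q_1'$. So $Z^*$ has type $q'$ for every finite $q>q_1$, which implies that $Z$ has cotype $q$ \cite[Chapter 9]{LT}.
\end{proof}

\begin{lem}[Random sign matrices {\cite[Section 4.4]{V}}]\label{lem:sign}
Let $N\ge2$ and $L=10\sqrt{\ln N}$. There is a matrix $M\in\{-1,1\}^{N\times N}$ such that:
(i) every $s\times s$ submatrix has spectral norm at most $L\sqrt s$;
(ii) distinct rows satisfy $|\ip{M_x}{M_{x'}}|\le L\sqrt N$;
(iii) $M$ has spectral norm at most $7\sqrt N$.
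\end{lem}
\begin{proof}
Take independent uniform entries. The unit sphere of $\R^s$ has a $1/4$-net of size at most $9^s$. The spectral norm of an $s\times s$ matrix is at most twice the maximum of its bilinear form over the net. By Hoeffding's inequality, a fixed $s\times s$ submatrix has norm above $t$ with probability at most $81^se^{-t^2/8}$.

Thus (i) fails with probability at most $\sum_{s\ge1}(81N^2e^{-L^2/8})^s<0.1$, and (iii) fails with probability at most $(81e^{-49/8})^N<0.1$. By Hoeffding's inequality again, (ii) fails with probability at most $N^2e^{-L^2/2}<0.1$.
\end{proof}

\section{Utility guarantees}
We start with a decomposition of the error of Algorithm~\ref{alg}. Put $w_j=w(x'_j)$. Define $\Theta:\R^d\to\Y$ by $\Theta z=d^{-1/2}\sum_jz_jw_j$, and let $\tilde f(x)=\Theta\Psi(x)=\frac1d\sum_jK(x,x'_j)w_j$. Goodness and Lemma~\ref{lem:sample}, applied for each fixed $x$, give
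\[
\E\|f^*(x)-\tilde f(x)\|\le\epsilon_0+2TBd^{-\theta}.
\]
Let $P=\lambda(\hat\Sigma+\lambda I)^{-1}$ and $z(x)=P\Psi(x)$. Since $\frac1n\sum_ic_i(x)\Psi(x_i)=\Psi(x)-z(x)$, we have
\[
\hat f(x)-f^*(x)=\frac1n\sum_ic_i(x)\big(y_i-f^*(x_i)\big)+\frac1n\sum_ic_i(x)(f^*-\tilde f)(x_i)+(\tilde f-f^*)(x)-\Theta z(x).
\]
As $\norm{\Psi(x)}_2\le1$, we have $|c_i(x)|\le1/\lambda$ and $\norm{z(x)}_2\le1$. Apply Lemma~\ref{lem:sample} to the first sum, conditionally on all inputs, and the triangle inequality to the rest. This gives
\begin{equation}\label{eq:decomp}
\E\|\hat f(x)-f^*(x)\|\le\Delta+\E\norm{\Theta z(x)}.
\end{equation}

Let $\Sigma=\E_x\Psi(x)\Psi(x)^\top$ and
\[
\Gamma=\E_xz(x)z(x)^\top=P\hat\Sigma P+P(\Sigma-\hat\Sigma)P.
\]
Then $\tr\Gamma\le1$. If $\mu_j$ are the eigenvalues of $\hat\Sigma$, then $\sum_j\mu_j\le1$, and $P\hat\Sigma P$ has eigenvalues $\lambda^2\mu_j/(\mu_j+\lambda)^2\le\sqrt{\lambda\mu_j}$. Also, $P$ is a contraction, and a variance computation gives $\E\|\Sigma-\hat\Sigma\|_{\rm HS}\le n^{-1/2}$ in the Hilbert--Schmidt norm. Hence
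\begin{equation}\label{eq:gamma}
\E\tr\Gamma\le\sqrt\lambda\,\E\sum_j\sqrt{\mu_j}+\sqrt{d/n},\qquad \E\norm\Gamma_{\rm HS}\le\sqrt\lambda+1/\sqrt n .
\end{equation}
Finally, when $\epsilon_0=0$, we have $\Delta\le\epsilon/2$ for the choice
\begin{equation}\label{eq:params}
d=\left\lceil\big(12TB/(\lambda\epsilon)\big)^{1/\theta}\right\rceil,\qquad n=\lceil d/\lambda\rceil .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:psd}}
The numbers $\sqrt{\mu_j}$ are the singular values of the matrix $(nd)^{-1/2}[K(x_i,x'_j)]$. If $K$ is PSD, its feature vectors have norm at most one, so this matrix is a product of two operators of Hilbert--Schmidt norm at most one. Therefore $\sum_j\sqrt{\mu_j}\le1$.

Since $\norm{\Theta z}\le Bd^{-1/2}\norm z_1\le B\norm z_2$, we get $\E\norm{\Theta z(x)}\le B(\E\tr\Gamma)^{1/2}$. The error bound now follows from \eqref{eq:decomp} and \eqref{eq:gamma}. Taking $\lambda=(\epsilon/4B)^4$ in \eqref{eq:params} proves utility.

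Conversely, suppose that $\Y$ has no nontrivial type. By Pisier's theorem \cite[Chapter 9]{LT}, for every $m$ there are $v_1,\dots,v_m$ in the unit ball with $\norm{\sum_ia_iv_i}\ge\frac12\norm a_1$ for all $a$. Let $\X$ be a single point and $K\equiv1$. Let $y=s_iv_i$, where $i$ is uniform in $[m]$ and $s$ is a hidden sign vector. Then $K$ is PSD and $(0,1)$-good.

If $n\le m/2$, flipping all unobserved signs leaves the sample unchanged and moves the mean by at least $1/2$. So for uniformly random $s$, every learner has expected error at least $1/4$. As $m$ is arbitrary, no finite sample size suffices. \qed

\subsection{Proof of Theorem~\ref{thm:indef}}
Condition on the landmarks and the training set. We subsample the landmarks, for the analysis only. Let $j_1,\dots,j_k$ be independent and uniform in $[d]$, and put
\[
S(x)=\frac{\sqrt d}{k}\sum_{a=1}^kz(x)_{j_a}w_{j_a}.
\]
Each vector $\sqrt d\,z(x)_{j_a}w_{j_a}$ has mean $\Theta z(x)$ and mean squared norm at most $B^2$. By Lemma~\ref{lem:sample},
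\[
\norm{\Theta z(x)}\le2TBk^{-\theta}+\E_{j_1,\dots,j_k}\norm{S(x)}.
\]
For fixed indices, the span of the $w_{j_a}$ does not depend on $x$. Give it a Euclidean norm as in the definition of $D_k$. Then
\[
\E_x\norm{S(x)}^2\le\frac d{k^2}\sum_{a,a'}\Gamma_{j_aj_{a'}}\ip{w_{j_a}}{w_{j_{a'}}}\le B^2D_k^2\,\frac d{k^2}\sum_{a,a'}|\Gamma_{j_aj_{a'}}|.
\]
A term with $a=a'$ has mean $\tr\Gamma/d\le1/d$. A term with $a\ne a'$ has mean $d^{-2}\sum_{j,j'}|\Gamma_{jj'}|\le\norm\Gamma_{\rm HS}/d$. So the mean of the right side is at most $B^2D_k^2(1/k+\norm\Gamma_{\rm HS})$. The error bound follows from Jensen's inequality, \eqref{eq:decomp} and \eqref{eq:gamma}.

If $D_k=O(k^\beta)$ with $\beta<1/2$, then some $k=\mathrm{poly}(B/\epsilon)$ satisfies $2TBk^{-\theta}+BD_k\sqrt{3/k}\le\epsilon/2$. Taking $\lambda=k^{-2}$ in \eqref{eq:params} gives $n\ge k^2$ and proves utility. The last claim follows from \eqref{eq:krt}. \qed

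\subsection{Proof of Theorem~\ref{thm:exp}}
Draw $d$ landmarks. Give each training point and the test point a random pattern $s\in\{-1,1\}^d$, whose entries are independent with means $K(x,x'_j)$. Predict the average of the training labels that have the same pattern as the test point, or zero if there are none.

Let $h(s)=\frac1d\sum_js_jw(x'_j)$. For fixed $x$, the vectors $s_jw(x'_j)$ are independent with mean $\E_{x'}[K(x,x')w(x')]$. Hence $\E\norm{f^*(x)-h(s)}\le\epsilon_0+2TBd^{-\theta}$.

Let $m(s)$ be the mean of $y$ given $s$ and the landmarks. It is also the corresponding conditional mean of $f^*(x)$. By Jensen's inequality, $\E\norm{m(s)-h(s)}$ obeys the same bound. Thus
\[
\E\norm{f^*(x)-m(s)}\le2\epsilon_0+4TBd^{-\theta}.
\]

Let $\nu$ be the number of training points with the test pattern. Given the landmarks and all patterns, their labels are independent with mean $m(s)$. By Lemma~\ref{lem:sample}, the prediction is at expected distance at most $2T(2/(\nu+1))^\theta$ from $m(s)$. This also holds when $\nu=0$.

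For a test pattern of probability $\pi$, the count $\nu$ is binomial and $\E[1/(\nu+1)]\le1/((n+1)\pi)$. Averaging over the $2^d$ patterns gives $\E[2/(\nu+1)]\le2^{d+1}/n=1/d$. By concavity, the total error is at most $2\epsilon_0+6TBd^{-\theta}\le2\epsilon_0+\epsilon$. Averaging the prediction over the test pattern gives a function of $x$ with no larger error. \qed

\section{Construction of the label space}
\subsection{Proof of Theorem~\ref{thm:factor}}
By \eqref{eq:cond}, we can choose $p_1\in(p,r)$ and $q_1\in(2,q)$ such that
\[
\alpha:=\frac1{p_1}-\frac1r>\frac1{q_1}.
\]

{\bf Step 1: Large coordinates.} For $a\in c_{00}(I)$, let $H(a)$ be obtained from $Aa$ by setting to zero every coordinate of absolute value at most $\norm a_r$. Then $H(\mu a)=\mu H(a)$ for all real $\mu$, and
\begin{equation}\label{eq:H}
\norm{Aa-H(a)}_\infty\le\norm a_r,\qquad \norm{H(a)}_0<\norm a_0\quad\text{if }a\ne0 .
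\end{equation}
To see the second claim, let $s=\norm a_0$. If $s$ coordinates survived, then an $s\times s$ submatrix of $A$ would map $a$ to a vector of $\ell_r$ norm greater than $s^{1/r}\norm a_r$. This is impossible since $A$ is spread.

Now suppose that $z_1+\dots+z_k=0$. Then $\sum_iH(z_i)=\sum_i(H(z_i)-Az_i)$. By \eqref{eq:H}, the left side has at most $\sum_i\norm{z_i}_0$ nonzero entries, and each entry of the right side is at most $\sum_i\norm{z_i}_r$ in absolute value. Therefore
\begin{equation}\label{eq:zero}
\Big\|\sum_iH(z_i)\Big\|_{q_1}\le\Big(\sum_i\norm{z_i}_0\Big)^{1/q_1}\sum_i\norm{z_i}_r .
\end{equation}

{\bf Step 2: Scales.} Rank the nonzero entries of $a$ by decreasing absolute value, breaking ties by a fixed order on $I$. For $t\ge0$, let $a^{(t)}$ keep the entries of ranks $2^t,\dots,2^{t+1}-1$, and let $a^{[t]}$ keep all entries of rank at least $2^t$. Each entry of $a^{[t]}$ is at most $2^{-t/p_1}\norm a_{p_1}$ in absolute value. Hence
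\begin{equation}\label{eq:tail}
\|a^{(t)}\|_r\le\|a^{[t]}\|_r\le\|a^{[t]}\|_\infty^{1-p_1/r}\norm a_{p_1}^{p_1/r}\le2^{-\alpha t}\norm a_{p_1}.
\end{equation}
Define
\[
F(a)=\sum_{t\ge0}H\big(a^{(t)}\big).
\]
The sum is finite and $F(\mu a)=\mu F(a)$. By \eqref{eq:H}, we have $\norm{F(a)}_0<\norm a_0$ for $a\ne0$. In particular, $F(e_i)=0$. Moreover,
\begin{equation}\label{eq:close}
\norm{Aa-F(a)}_\infty\le\sum_t\|a^{(t)}\|_r\le\frac{\norm a_{p_1}}{1-2^{-\alpha}} .
\end{equation}

{\bf Step 3: The map $F$ is almost additive.} Let $a_1+a_2+a_3=0$, and put
\[
m=\sum_{i=1}^3\norm{a_i}_{p_1},\qquad z_t=a_1^{[t]}+a_2^{[t]}+a_3^{[t]} .
\]
By \eqref{eq:tail}, $\norm{z_t}_r\le2^{-\alpha t}m$. The vector $z_t$ is also sparse: it equals $-\sum_i(a_i-a_i^{[t]})$, so $\norm{z_t}_0\le3\cdot2^t$. Note that $z_0=0$, and that $z_t=0$ for large $t$.

The five vectors $a_1^{(t)},a_2^{(t)},a_3^{(t)},z_{t+1},-z_t$ sum to zero. Together they have at most $12\cdot2^t$ nonzero entries, and their $\ell_r$ norms add up to at most $3\cdot2^{-\alpha t}m$. By \eqref{eq:zero},
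\[
\Big\|\sum_{i=1}^3H\big(a_i^{(t)}\big)+H(z_{t+1})-H(z_t)\Big\|_{q_1}\le3\cdot12^{1/q_1}\,2^{-(\alpha-1/q_1)t}\,m .
\]
Sum over $t$. The terms $H(z_{t+1})-H(z_t)$ telescope to zero. The series on the right converges because $\alpha>1/q_1$. We obtain
\[
\norm{F(a_1)+F(a_2)+F(a_3)}_{q_1}\le\frac{3\cdot12^{1/q_1}}{1-2^{-(\alpha-1/q_1)}}\;m .
\]
Since $F(a_3)=-F(a_1+a_2)$ and $m\le2(\norm{a_1}_{p_1}+\norm{a_2}_{p_1})$, the map $F$ satisfies the hypothesis of Lemma~\ref{lem:twist}.

{\bf Step 4: The space.} Let $\Y$ be the completion given by Lemma~\ref{lem:twist}. It is separable and has type $p$ and cotype $q$. Equip it with an equivalent uniformly convex norm, scaled so that $\norm\cdot\le\norm\cdot_F\le C_1\norm\cdot$. Set
\[
v_i=(e_i,0),\qquad u_j=(0,-e_j),\qquad g_j(a,u)=(Aa-u)_j .
\]
Then $g_j$ is linear and $g_j(v_i)=A_{ji}$. Since $F(e_i)=0$, we have $\norm{v_i}\le1$. By \eqref{eq:close},
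\[
|g_j(a,u)|\le\norm{Aa-F(a)}_\infty+\norm{F(a)-u}_{q_1}\le C\norm{(a,u)},\qquad C=\frac{C_1}{1-2^{-\alpha}} .
\]
So $g_j$ extends to $\Y$ with norm at most $C$. This proves (a).

For (b), note that $\sum_ia_iv_i-\mu u_j=(a,\mu e_j)$ and $\norm a_{p_1}=s^{1/p_1-1}$. The vector $\mu e_j-F(a)$ has at most $s$ nonzero entries. By the hypothesis and the first inequality in \eqref{eq:close}, each of them has absolute value at most
\[
s^{-1/\kappa}+\sum_{t:\,2^t\le s}\frac{2^{t/r}}s\le5s^{1/r-1}.
\]
Therefore $\norm{(a,\mu e_j)}\le s^{1/p_1-1}+5s^{1/q_1+1/r-1}\le6s^{1/p_1-1}\le6s^{-\theta}$. \qed

\subsection{The matrix that defines $\Y_*$}\label{app:matrix}
Spread matrices are closed under convex combinations, padding with zeros, and block diagonal sums. We have two sources of them.

Suppose that a matrix has entries in $[-1,1]$, and that its submatrices with at most $s$ rows and columns have spectral norm at most $L\sqrt s$. These submatrices have $\ell_1\to\ell_1$ norm at most $s$. By the Riesz--Thorin theorem, their $\ell_r\to\ell_r$ norm is at most $s^{1-2/\kappa}(L\sqrt s)^{2/\kappa}=L^{2/\kappa}s^{1/r}$. In particular, $L^{-2/\kappa}M$ is spread for the matrix $M$ of Lemma~\ref{lem:sign}.

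Next, let $Q$ be a zero-one matrix in which any two distinct rows share a one in at most one column. For a submatrix $Q'$ with at most $s$ rows and columns, $Q'Q'^\top$ has row sums at most $2s$. So the previous paragraph applies with $\sqrt2$ in place of $L$. As $\frac23\le2^{-1/\kappa}$, the matrix $\frac23Q$ is spread.

Fix $N\ge2$. We use a form of replicated secret sharing \cite{ISN}. Let $\Phi$ be the set of all maps $\phi:[N]\to[N]$. A \emph{secret} is a vector $b\in\{0,1\}^\Phi$. For $x,l\in[N]$, define the \emph{share}
\[
\sh(b,x,l)=\big(x,\ l,\ (b_\phi)_{\phi:\,\phi(x)\ne l}\big).
\]
Shares have two properties.
\begin{enumerate}
\item[(S1)] Two shares $\sh(b,x,l)$ and $\sh(b,x,l')$ with $l\ne l'$ determine $b$. Indeed, every $\phi$ has $\phi(x)\ne l$ or $\phi(x)\ne l'$.
\item[(S2)] Let $x_1,\dots,x_n$ be distinct and let $l_1,\dots,l_n$ be arbitrary. Choose $\phi$ with $\phi(x_i)=l_i$ for all $i$. Then none of the shares $\sh(b,x_i,l_i)$ depends on the bit $b_\phi$.
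\end{enumerate}

Let $M$ and $L$ be as in Lemma~\ref{lem:sign}, and put $\gamma=\frac12L^{-2/\kappa}$. The matrix $A_N$ has one row for each pair $(b,x)$, where $b$ is a secret and $x\in[N]$. It has two kinds of columns.
\begin{itemize}
\item There is a \emph{weight column} $(b,j)$ for each secret $b$ and each $j\in[N]$. Its entry in row $(b',x)$ is $\gamma M_{xj}$ if $b'=b$, and zero otherwise.
\item There is a \emph{share column} for each possible value of a share. Its entry in row $(b,x)$ is $1/3$ if that value equals $\sh(b,x,l)$ for some $l$, and zero otherwise.
\end{itemize}
The weight columns form one half of a block diagonal spread matrix. By (S1), two distinct rows are both nonzero in at most one share column, so the share columns also form one half of a spread matrix. Hence $A_N$ is spread.

For each prime $m$, let $Q_m$ be the incidence matrix of the projective plane over the field with $m$ elements. Let $A$ be the block diagonal sum of all the $A_N$ and all the $\frac23Q_m$. This matrix is spread. We define $\Y_*$ by applying Theorem~\ref{thm:factor} to $A$, so the constant $C$ is the same for all blocks.

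\section{Lower bounds}
\subsection{Proof of Theorem~\ref{thm:lower}}
{\bf Parameters.} Let
\[
N=\left\lfloor\exp\left(\frac1{100}\Big(\frac B{64C\epsilon}\Big)^\kappa\right)\right\rfloor,\qquad \rho=\frac32B\gamma,\qquad \eta=6BN^{-\theta},
\]
where $\gamma=\frac12(100\ln N)^{-1/\kappa}$ as above. Note that $B/\epsilon\ge\max\{B,1/\epsilon_*\}$ and that $N$ grows at least exponentially in $B/\epsilon$. So if $\epsilon_*$ is small enough, then for all $B\ge1$ and $\epsilon\le\epsilon_*$,
\[
32C\epsilon\le B\gamma\le64C\epsilon,\qquad \rho\le\tfrac12,\qquad \eta\le\tfrac14N^{-\theta/2},\qquad L\le\tfrac12N^{1/4}.
\]
Moreover, $N^{\theta/2}\ge\exp(c(B/\epsilon)^\kappa)$ for a constant $c>0$. It therefore suffices to treat $n\le N^{\theta/2}$ labels. Note that then $n\le N^{1/4}$.

{\bf The similarity function and the targets.} Let $\X=\{1,\dots,N\}\cup\{\bar1,\dots,\bar N\}$, with the uniform distribution. Set $K(x,\bar j)=K(\bar j,x)=M_{xj}$ for $x,j\in[N]$, and set all other values to zero. For a secret $b$, take weights $w_b(\bar j)=Bv_{(b,j)}$ and $w_b(x)=0$. They have norm at most $B$. The function $f_b=\E_{x'}[K(\cdot,x')w_b(x')]$ is given by
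\[
f_b(\bar j)=0,\qquad f_b(x)=\frac B{2N}\sum_{j=1}^NM_{xj}\,v_{(b,j)} .
\]
By Theorem~\ref{thm:factor}(a), for $x,x'\in[N]$,
\begin{equation}\label{eq:test}
g_{(b',x')}\big(f_b(x)\big)=
\begin{cases}\dfrac{B\gamma}2\cdot\dfrac{\ip{M_x}{M_{x'}}}N&\text{if }b'=b,\\[1ex] 0&\text{if }b'\ne b.\end{cases}
\end{equation}
In particular, if $b\ne b'$, then $\norm{f_b(x)-f_{b'}(x)}\ge B\gamma/(2C)$ for every $x\in[N]$. Hence
\begin{equation}\label{eq:sep}
\E_{x\in\X}\norm{f_b(x)-f_{b'}(x)}\ge\frac{B\gamma}{4C}\ge8\epsilon .
\end{equation}

{\bf The target is almost an average of shares.} Fix $b$ and $x\in[N]$. We apply Theorem~\ref{thm:factor}(b) twice, with $s=N$.

First let $a$ have entries $M_{xj}/N$ on the weight columns $(b,j)$. Then $Aa$ equals $\gamma$ in row $(b,x)$. By Lemma~\ref{lem:sign}(ii) and $L\le\sqrt N$, its other entries have absolute value at most $\gamma L/\sqrt N\le L^{1-2/\kappa}N^{-1/2}\le N^{-1/\kappa}$. Thus
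\[
\Big\|f_b(x)-\frac{B\gamma}2u_{(b,x)}\Big\|\le3BN^{-\theta}.
\]
Next let $a$ have entries $1/N$ on the $N$ share columns $\sh(b,x,l)$. Then $Aa$ equals $1/3$ in row $(b,x)$. By (S1), its other entries are at most $1/(3N)$. So the vector $h_b(x)=\frac\rho N\sum_lv_{\sh(b,x,l)}$ satisfies
\[
\Big\|h_b(x)-\frac{B\gamma}2u_{(b,x)}\Big\|\le6\rho N^{-\theta}\le3BN^{-\theta}.
\]
Together these give $\norm{f_b(x)-h_b(x)}\le\eta$.

{\bf The tasks.} In task $b$, each point $\bar j$ has label zero. At $x\in[N]$, draw $l$ uniformly from $[N]$ and set
\[
y=\begin{cases}\dfrac\rho{1-\eta}\,v_{\sh(b,x,l)}&\text{with probability }1-\eta,\\[2ex]
\dfrac{f_b(x)-h_b(x)}\eta&\text{with probability }\eta .\end{cases}
\]
Both values have norm at most one, and $\E[y\mid x]=f_b(x)$. Thus $K$ is $(0,B)$-good for every task. This proves (a).

{\bf Indistinguishability.} Draw $b$ uniformly. Let $\omega$ consist of the $n$ training inputs, their indices $l$, the coins that choose between the two cases above, and the learner's randomness and unlabeled data. Then $\omega$ is independent of $b$.

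Call $\omega$ \emph{typical} if the training inputs are distinct and the second case never occurs. This has probability at least $1-\binom n2/(2N)-n\eta\ge1/2$.

Fix a typical $\omega$. By (S2), there is $\phi$, depending only on $\omega$, such that flipping the bit $b_\phi$ does not change the sample. This flip splits the secrets into pairs $\{b,b'\}$ on which the learner returns the same predictor. By \eqref{eq:sep}, the two errors in each pair add up to at least $8\epsilon$. So the error averaged over $b$ is at least $4\epsilon$.

Averaging over $\omega$, the expected error is at least $2\epsilon$ for a random secret, and hence for some secret. This proves (b). \qed

For the decision problem, let the decisions be the rows $j$ of $A_N$, with loss $-g_j(y)/C\in[-1,1]$. By \eqref{eq:test}, the best conditional risk at $x\in[N]$ in task $b$ is $-B\gamma/(2C)$. Any decision that belongs to another secret has conditional risk zero. So the excess risks of one decision at $x$ in two tasks $b\ne b'$ add up to at least $B\gamma/(2C)$. This replaces \eqref{eq:sep}, and the rest of the proof is unchanged.

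\subsection{Proof of Theorem~\ref{thm:span}}
Keep the notation above. Fix one secret $b$ and let $y=f_b(x)$. These labels have norm at most $\rho+\eta\le1$, and $K$ is $(0,B)$-good.

With probability at least $(N-n)/(2N)\ge1/4$, the test point $x$ lies in $[N]$ and is not a training point. For such $x$ we can write
\[
\hat f(x)-f_b(x)=\sum_{x'\in S}t_{x'}f_b(x'),\qquad S\subseteq[N],\quad |S|\le n+1,\quad t_x=-1 .
\]
Choose $x'$ with $|t_{x'}|$ largest, so that $|t_{x'}|\ge1$, and apply $g_{(b,x')}$. By \eqref{eq:test} and Lemma~\ref{lem:sign}(ii),
\[
\|\hat f(x)-f_b(x)\|\ge\frac{B\gamma}{2C}\,|t_{x'}|\Big(1-\frac{nL}{\sqrt N}\Big)\ge\frac{B\gamma}{4C}\ge8\epsilon .
\]
The error is therefore at least $2\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:dist}}
{\bf Part 1: Distance.} Fix $N\ge2$ and one secret $b$ in the block $A_N$. Put $z_x=\frac1N\sum_jM_{xj}v_{(b,j)}$. Since $g_{(b,x)}(z_x)=\gamma$, we have $\norm{z_x}\ge\gamma/C$.

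Give the span of the $N$ vectors $v_{(b,j)}$ a Euclidean norm with $\norm v\le|v|\le D_N\norm v$. A matrix acts on tuples of Euclidean vectors with its spectral norm. So by Lemma~\ref{lem:sign}(iii),
\[
\frac{N\gamma^2}{C^2}\le\sum_x|z_x|^2\le\frac{49N}{N^2}\sum_j|v_{(b,j)}|^2\le49D_N^2 .
\]
Hence $D_N\ge\gamma\sqrt N/(7C)$, where $\gamma=\frac12(100\ln N)^{-1/\kappa}$.

{\bf Part 2: Curvature.} Fix a prime $m$ and let $k=m^2+m+1$. Let $U$ be the $k\times k$ matrix of ones, and put
\[
W=\frac12\Big(\frac{Q_m}{m+1}-\frac Uk\Big).
\]
This is half the difference of two doubly stochastic matrices, so it is a contraction on $\ell_1$ and $\ell_\infty$. Since $Q_mQ_m^\top=mI+U$, its spectral norm is $\sqrt m/(2m+2)$, which tends to zero.

Let $v_i$ and $g_j$ be the vectors and functionals of the block $\frac23Q_m$. For every row $j$,
\[
g_j\Big(\sum_iW_{ji}v_i\Big)=\frac13\Big(1-\frac{m+1}k\Big)\ge\frac16 .
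\]
As $\norm{v_i}\le1$ and $\norm{g_j}\le C$, the norm of $W$ on $\ell_2^k(\Y_*)$ is at least $1/(6C)$ for every prime $m$. Hence $\Y_*$ is not uniformly curved. \qed

\end{document}
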